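# Minimal correlations in pure Gaussian Hawking radiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hawking radiation is thermal mode by mode, so it can be pure only if different modes are correlated. We determine how weak these correlations can be when the total state is Gaussian. For every pure Gaussian state of finitely many bosonic modes with thermal one-mode marginals, at arbitrary frequencies and temperatures, we prove an explicit upper bound on the mean entropy of a random union of time windows. It implies that the mode-mode mutual informations add up to at least $\sum_i\beta_i/(2\sinh\beta_i)$, where $\beta_i=\hbar\omega_i/k_BT_i$. Both bounds are asymptotically attained when there are many windows with the same occupation numbers. For the $s$-wave Planck spectrum of a large black hole, without greybody factors, the minimal sum is asymptotically $3/8$ of the thermal entropy $S_H$. A random half of this radiation has mean entropy at most $0.3398\,S_H$, whereas Page's law gives $S_H/2$ for many short windows. For the same spectrum, any pure state obeying Page's law on such random unions has asymptotically the largest non-Gaussianity that its marginals allow.

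---

A black hole formed from a pure state emits radiation in which every mode is thermal [1,2]. If quantum mechanics holds throughout, the radiation is again pure once the hole has disappeared. Its thermal entropy must then be cancelled entirely by correlations between modes [3].

Gaussian states are a natural place to look for these correlations, since they are the states that free fields produce. The Gaussian marginal problem [4] has solutions with Hawking's marginals [5]. Aurell, Hackl, Horodecki, Jonsson and Kieburg [6] introduced a random ensemble of such solutions and found that two given modes are very unlikely to be entangled. Their work was motivated by the question of the minimum entanglement needed for purity. They closed by suggesting that Gaussianity may be a good working hypothesis for the dynamics of evaporation.

An ensemble average leaves two questions open. How close to Hawking's uncorrelated state can the *best* Gaussian purification come? Is that close enough to agree with the entropies predicted by Page's argument and by gravity?

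In this work we answer both. We measure correlations by relative entropy and mutual information, which count classical as well as quantum correlations. We prove a lower bound that holds for every pure Gaussian state, at every finite size and for every list of thermal marginals, and we construct states that attain it in the limit of many identical epochs. The minimum is a fixed fraction of the Hawking entropy. We then show that, for the Planck spectrum, only maximally non-Gaussian states can remove it.

**Relation to earlier work.** For the ensemble of [6], a replica calculation gives the entropy of small subsystems to leading order [7]. Page curves are also known for several other bosonic ensembles [8–11]. For equal marginals, our optimal curve turns out to be the known curve of equally squeezed modes behind a Haar-random interferometer [8,9]. The function $\lambda_f$ below appears in the closed form of its Rényi-2 version [10]. Those works evaluate particular ensembles. Here we prove that no pure Gaussian state does better, and we find the optimum for unequal marginals, which black hole radiation requires.

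Facchi et al. [12] observed that a pure Gaussian state cannot be exactly thermal on all pairs of modes, and asked how the resulting frustration behaves in large systems. Bounds at low and high energy were obtained in [13]. With entropy as the measure, Theorems 1 and 2 give the large-system answer at every energy. An analogous extremal role for the Jacobi (MANOVA) law has been proposed for randomly erased frames [14]. We use the island formula [15,16] only as a prediction to compare with.

**Thermal marginals and random parts of the radiation.** Consider $N$ bosonic modes. Mode $i$ has a thermal marginal with covariance matrix $\mu_i\mathbb 1_2$ and entropy $s(\mu_i)$, where

$$
\mu_i=\coth\frac{\beta_i}{2},\qquad s(\mu)=\frac{\mu+1}{2}\log\frac{\mu+1}{2}-\frac{\mu-1}{2}\log\frac{\mu-1}{2}. \tag{1}
$$

The numbers $\mu_i\ge1$ are arbitrary. They may include greybody factors, in which case (1) defines $\beta_i$. We call the product of the marginals *Hawking's state*.

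For a set $A$ of modes, let $S(A)$ be its von Neumann entropy and put $S_H(A)=\sum_{i\in A}s(\mu_i)$. We write $S_H$ for the sum over all modes. The difference

$$
D(A)=S_H(A)-S(A) \tag{2}
$$

is the relative entropy between the actual state of $A$ and Hawking's state. For two modes it is their mutual information $I(i:j)$.

Partition the modes in any way into *epochs* $E_1,\dots,E_K$. These may be single modes, Hawking's time slices, or long stretches of the evaporation. An observer collects each epoch independently with probability $f$. From now on $A$ is the collected set and $\mathbb E$ is the average over this choice, so that $\mathbb E S(A)=fS_H-\mathbb E D(A)$. The quantum state itself is not random. In a pure state $S(A)=S(A^c)$, so it suffices to treat $f\le\frac12$.

**The minimal correlations.** For $0<\kappa\le1$ put $c=1-2f$ and $r=\sqrt{c^2+(1-c^2)\kappa}$, and define

$$
\lambda_f(\kappa)=c\log\frac{r+c}{1+c}-\log\frac{1+r}{2},\qquad
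\Delta_f(\mu)=\frac12\int_0^1\lambda_f\!\left(\frac{1-t^2}{\mu^2-t^2}\right)dt. \tag{3}
$$

**Theorem 1.** *For every pure Gaussian state with thermal marginals $\mu_1,\dots,\mu_N$, every partition into epochs, and every $0<f\le\frac12$,*

$$
\mathbb E D(A)\ \ge\ \sum_{i=1}^N\Delta_f(\mu_i). \tag{4}
$$

*If each epoch by itself is in Hawking's state, then also*

$$
\sum_{k<l}I(E_k:E_l)\ \ge\ \sum_{i=1}^N\frac{\beta_i}{2\sinh\beta_i}. \tag{5}
$$

*In particular, (5) always holds for the sum over pairs of single modes.*

Vacuum modes contribute zero. For time slices, the extra hypothesis in (5) is Wald's result that modes within one slice are uncorrelated [2].

The right-hand sides do not depend on the partition, and they are additive over modes. Thus nothing is gained by coupling modes with different occupation numbers. This is the main difficulty in the proof. The modes with a given occupation number are in general jointly mixed, so they cannot be treated separately from the rest. We use a determinant inequality that exploits purity for all modes at once (Lemma 3 of the Supplementary Material).

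**Theorem 2.** *Fix a finite list of values $\mu\ge1$. Let $K$ be even, and let each of $K$ epochs contain one mode for each entry of the list. There is a pure Gaussian state with the following properties.*

1. *The first $K/2$ epochs are jointly in Hawking's state, and so are the last $K/2$.*
2. *As $K\to\infty$, it satisfies (4) for every $0<f\le\frac12$, and (5), with equality up to $o(K)$. The same holds for the partition into single modes.*

The state is explicit. Each early mode forms a two-mode squeezed vacuum with a discrete Fourier combination of the late modes that belong to the same entry of the list. Once $K\ge2e^{\beta}$ for all populated modes, no two modes are entangled. So the absence of pair entanglement found in [6] persists at the optimum.

**Radiation from an evaporating black hole.** As in [6], we use $s$-wave packets without greybody factors. In the $k$-th time slice they have $\beta=j\eta_k$ for $j=1,2,\dots$ up to a cutoff $\beta_{\max}$. Here $\eta_k=\hbar\Delta\omega_k/k_BT_k$ is set by the freely chosen band width. By the *Planck limit* we mean that $\beta_{\max}\to\infty$ and that $\eta_k\to0$ uniformly, apart from slices carrying a vanishing share of $S_H$. This includes the large-mass limit of the model in [6].

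**Corollary.** *In the Planck limit, every pure Gaussian state with Hawking's marginals satisfies, for any partition and $0<f\le\frac12$,*

$$
\sum_{i<j}I(i:j)\ge\Big(\frac38-o(1)\Big)S_H,\qquad \mathbb E S(A)\le\big(\mathcal P(f)+o(1)\big)S_H, \tag{6}
$$

*where*

$$
\mathcal P(f)=f-\frac{3}{\pi^2}\int_0^{\pi/2}\lambda_f(\cos^2\varphi)\,\frac{\varphi\,d\varphi}{\sin^2\varphi},\qquad
\mathcal P(\tfrac12)=\frac{3\,(\pi-2\log2+\log^22)}{2\pi^2}=0.33979\ldots \tag{7}
$$

*Neither $3/8$ nor $\mathcal P(f)$ can be improved.*

Page's law predicts $S(A)=\min\{S_H(A),S_H(A^c)\}$ to leading order. For $K$ epochs of equal thermal entropy and $K\to\infty$, this gives

$$
\mathbb E S(A)=(f+o(1))\,S_H,\qquad f\le\tfrac12. \tag{8}
$$

The island formula gives the same value (Sec. VII). By (7), every Gaussian state falls short of it by at least $32\%$ at $f=\frac12$.

The shortfall is not caused by rare choices of $A$. Adding or removing one epoch changes $S(A)$ by at most $S_H/K$. By McDiarmid's inequality, $S(A)$ therefore exceeds its mean by $\varepsilon S_H$ with probability at most $e^{-2\varepsilon^2K}$.

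**Beyond Gaussian states.** For an arbitrary pure state, let $\rho_G$ be the Gaussian state with the same first and second moments. The relative entropy of non-Gaussianity is $\delta=S(\rho_G)$ [17]. With thermal marginals, $0\le\delta\le S_H$.

**Theorem 3.** *Fix $0<f\le\frac12$, and consider pure states with thermal one-mode marginals, not necessarily Gaussian, with any partition into epochs.*

*(a) Every such state satisfies $\mathbb E D(A)\ge\sum_i\Delta_f(\mu_i)-f\delta$.*

*(b) In the Planck limit, if (8) holds for this one value of $f$, then $\delta=(1-o(1))S_H$.*

By (a), the entropy bound in (6) survives all non-Gaussian corrections with $\delta=o(S_H)$. Part (b) needs no randomness of the state. For Haar-random qubit states, non-Gaussianity was computed in [18].

**Discussion.** The state of Theorem 2 follows Page's time-ordered curve exactly: its first $k$ epochs have entropy $\min\{k,K-k\}S_H/K$. That curve therefore cannot rule out Gaussianity, but interleaved time windows can. If Page's law or the island formula is correct for such windows, then the radiation in the model of [6] is as far from Gaussian as its marginals permit.

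If the radiation is Gaussian, the departure from Hawking's state appears already in small samples. The bound $\Delta_f\ge f^2\beta/(2\sinh\beta)$, proved below, gives $\mathbb E D(A)\ge(\frac38-o(1))f^2S_H$. This is large as soon as $f\gg S_H^{-1/2}$. It is compatible with [7], since for small $f$ it is a small fraction of the entropy $fS_H$ of the sample.

---

# Supplementary Material

## I. Introduction and summary

Section II expresses Gaussian entropies through determinants. Section III bounds the average over $A$ by a single determinant, and Sec. IV bounds that determinant for pure states. Theorem 1 follows in Sec. V. Section VI constructs the optimal states, Sec. VII treats the black hole spectrum, and Sec. VIII proves Theorem 3.

We use standard facts about Gaussian states [19]: the Williamson and Bloch–Messiah decompositions, Gaussian purification, and the fact that Gaussian states maximize entropy at fixed covariance. We also use subadditivity and the Araki–Lieb inequality. Logarithms are natural.

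## II. Gaussian states and determinants

Thermal marginals force the first moments to vanish. Put $n_{ij}=\langle a_j^\dagger a_i\rangle$ and $m_{ij}=\langle a_ia_j\rangle$. In the basis of ladder operators, the covariance matrix and the commutator matrix are

$$
\Gamma=\begin{pmatrix}1+2n&2m\\2\bar m&1+2\bar n\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
$$

Both diagonal entries of $\Gamma$ belonging to mode $i$ equal $\mu_i$. A subscript $A$ denotes the principal submatrix on the $2|A|$ coordinates of the modes in $A$.

For $0<t<1$, Williamson's theorem shows that $\Gamma_A+tZ_A$ is positive definite with determinant $\prod_j(\nu_j^2-t^2)$, where $\nu_j\ge1$ are the symplectic eigenvalues of $A$. Moreover,

$$
s(\nu)=\frac12\int_0^1\log\frac{\nu^2-t^2}{1-t^2}\,dt,
$$

because both sides vanish at $\nu=1$ and have derivative $\operatorname{arccoth}\nu$.

Write $M=\Gamma+tZ$, and let $M_0=\operatorname{diag}(\mu_i+t)\oplus\operatorname{diag}(\mu_i-t)$ be its diagonal. For every Gaussian state with these marginals, pure or mixed, we obtain

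$$
D(A)=\frac12\int_0^1\big[\log\det(M_0)_A-\log\det M_A\big]\,dt. \tag{S1}
$$

For a pure state, the Bloch–Messiah decomposition gives $n=V\sinh^2\!R\;V^\dagger$ and $m=V\cosh R\,\sinh R\;V^{T}$, with $V$ unitary and $R\ge0$ diagonal. Put $\zeta=V\tanh R\;V^T$ and $X=1+n$. Direct multiplication gives

$$
\zeta=\zeta^T,\qquad X\ge1,\qquad X^{-1}=1-\zeta\zeta^\dagger,\qquad \zeta^\dagger X\zeta=\bar X-1,\qquad
\Gamma+Z=2\begin{pmatrix}1\\ \zeta^\dagger\end{pmatrix}X\begin{pmatrix}1&\zeta\end{pmatrix}. \tag{S2}
$$

## III. Removing the average

Let $h(f)=-f\log f-(1-f)\log(1-f)$.

**Lemma 1.** *Let $M>0$ be a $d\times d$ matrix whose coordinates are partitioned into blocks, and let $H>0$ be block diagonal. Keep each block independently with probability $f\in(0,1)$. Then*

$$
\mathbb E\log\det M_A\le\log\det(M+H)-(1-f)\log\det H-d\,h(f). \tag{S3}
$$

For blocks of size one, this follows from the expansion of $\det(M+H)$ in principal minors and Jensen's inequality, in the spirit of [20]. For general blocks we replace one block at a time, as in the comparison of product channels [21].

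*Proof.* Let $\Phi_k$ be the expected log-determinant when blocks $1,\dots,k$ are kept at random, while every later block $l$ is kept and has $H_l$ added to it. Then $\Phi_0=\log\det(M+H)$ and $\Phi_K=\mathbb E\log\det M_A$.

Fix the choices for blocks $1,\dots,k-1$. Let $G>0$ be the Schur complement onto block $k$, of size $d_k$, computed without $H_k$. The determinant of the other blocks cancels in the difference, so

$$
\Phi_{k-1}-\Phi_k=\mathbb E\big[\log\det(G+H_k)-f\log\det G\big].
$$

Write $G+H_k=f\,\frac{G}{f}+(1-f)\frac{H_k}{1-f}$. By concavity of $\log\det$, the bracket is at least $(1-f)\log\det H_k+d_kh(f)$. Summing over $k$ gives (S3). ∎

## IV. A determinant inequality for pure states with unequal marginals

### A. Scalar quantities

Fix $0<f\le\frac12$ and $0<t<1$. For $\mu\ge1$, with $c$ and $r$ as in (3), define

$$
\kappa=\frac{1-t^2}{\mu^2-t^2},\qquad \sigma=\frac{r+c}{2f},\qquad q=\sigma^2+2\sigma+\kappa.
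$$

The number $\sigma$ is the positive root of $f\sigma^2-c\sigma-(1-f)\kappa=0$. This equation has the equivalent forms

$$
(1-f)q=\sigma(\sigma+1),\qquad fq=\sigma+\kappa,\qquad cq=\sigma^2-\kappa. \tag{S4}
$$

Since $f(\sigma+1)=(1+r)/2$ and $f\sigma/(1-f)=(r+c)/(1+c)$, the first form gives

$$
-\lambda_f(\kappa)=\log q-2(1-f)\log\sigma-2h(f). \tag{S5}
$$

We also need

$$
a=\sigma(\mu+t)-(1-t),\qquad b=\sigma(\mu-t)+(1-t),\qquad w=\frac{(1-f)\,t\,(\mu+1)\,\kappa}{(1+t)\,\sigma},
$$

$$
x=\frac{\mu+1}{2},\qquad p=1+\frac2a,\qquad y=1-\frac2b,\qquad z=px-y(x-1).
$$

**Lemma 2.** *(i) $a,b>0$.*

*(ii) $abz=(\mu^2-t^2)q$ and $(c+w/x)\,z=1$.*

*(iii) As functions of $\mu$, $y$ is increasing and $w$ is decreasing. Moreover $y<1$ and $0<w\le f$.*

*Proof.* (i) Clearly $b>0$. We have $\sigma\ge r\ge\sqrt\kappa$, so $\sigma(\mu+t)\ge\sqrt{1-t^2}>1-t$.

(ii) First,

$$
abz=(a+\mu+1)(b+\mu-1)-(\mu^2-1)=(\mu^2-t^2)\big[(1+\sigma)^2-(1-\kappa)\big]=(\mu^2-t^2)q.
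$$

Next, $ab=(\mu^2-t^2)\sigma^2+2t(1-t)\sigma-(1-t)^2$. Using (S4),

$$
\frac{ab}{\mu^2-t^2}=\sigma^2-\kappa+\frac{2t\kappa(\sigma+1)}{1+t}=q\Big(c+\frac wx\Big).
$$

Dividing the two identities gives the second claim.

(iii) As $\mu$ grows, $\kappa$ decreases. Hence

$$
\frac{\sigma}{\sqrt\kappa}=\frac{1}{2f}\Big(\sqrt{c^2/\kappa+1-c^2}+\frac{c}{\sqrt\kappa}\Big)
$$

is nondecreasing. The function $(\mu-t)^2\kappa=(1-t^2)\frac{\mu-t}{\mu+t}$ increases, so $b$ and $y$ increase. The function $(\mu+1)^2\kappa$ decreases, because its logarithmic derivative is $\frac{2}{\mu+1}-\frac{2\mu}{\mu^2-t^2}<0$. So $w$ decreases. At $\mu=1$ we have $\kappa=1$ and $\sigma=(1-f)/f$, which gives $w=2tf/(1+t)\le f$. Finally, $y<1$ because $b>0$. ∎

### B. The inequality

A subscript $i$ means evaluation at $\mu_i$. Define

$$
H=\operatorname{diag}\big(\sigma_i(\mu_i+t)\big)\oplus\operatorname{diag}\big(\sigma_i(\mu_i-t)\big). \tag{S6}
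$$

**Lemma 3.** *Let $0<f<\frac12$ and $0<t<1$. Every pure Gaussian state with marginals $\mu_i$ satisfies*

$$
\det(\Gamma+tZ+H)\le\prod_{i=1}^N(\mu_i^2-t^2)\,q_i. \tag{S7}
$$

*Proof.* In this proof $a,b,p,y,w,x$ denote the diagonal $N\times N$ matrices with entries $a_i,b_i,\dots$. Note that $X_{ii}=x_i$.

*Step 1: halving the dimension.* We have $\Gamma+tZ+H=(\Gamma+Z)+(a\oplus b)$. By (S2) and Sylvester's determinant identity,

$$
\det(\Gamma+tZ+H)=\det(ab)\,\det\!\big(1+2X(a^{-1}+\zeta b^{-1}\zeta^\dagger)\big)=\det(ab)\,\det X\,\det Y,
$$

where

$$
Y=X^{-1}+2a^{-1}+2\zeta b^{-1}\zeta^\dagger=p-\zeta y\zeta^\dagger>0.
$$

By Lemma 2(ii), it remains to prove

$$
\log\det X+\log\det Y\le\sum_i\log z_i. \tag{S8}
$$

*Step 2: linearization.* For every $P>0$ we have $\log\det Y\le\operatorname{Tr}PY-N-\log\det P$. We choose the state-dependent matrix

$$
P=cX+w.
$$

By (S2), the first part of $\operatorname{Tr}PY$ is fixed by the marginals:

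$$
\operatorname{Tr}XY=\operatorname{Tr}pX-\operatorname{Tr}y(\bar X-1)=\sum_iz_i.
$$

The second part is $\operatorname{Tr}wY=\sum_iw_ip_i-\sum_{i,j}w_iy_j|\zeta_{ij}|^2$. The symmetry of $\zeta$ and Lemma 2(iii) give

$$
\sum_{i,j}w_i(y_j-y_i)|\zeta_{ij}|^2=-\frac12\sum_{i,j}(w_i-w_j)(y_i-y_j)|\zeta_{ij}|^2\ge0.
$$

Also $\sum_j|\zeta_{ij}|^2=1-(X^{-1})_{ii}$. Put $\varepsilon_i=(X^{-1})_{ii}-1/x_i$, which is nonnegative since $X>0$. Then

$$
\operatorname{Tr}wY\le\sum_iw_i\Big(\frac{z_i}{x_i}+y_i\varepsilon_i\Big).
$$

Using $(c+w_i/x_i)z_i=1$ and $y_i<1$, we get $\operatorname{Tr}PY\le N+\sum_iw_i\varepsilon_i$. Therefore

$$
\log\det X+\log\det Y\le\sum_iw_i\varepsilon_i-\big[\log\det(cX+w)-\log\det X\big]. \tag{S9}
$$

*Step 3: absorbing the error.* For $\tau\ge0$ let

$$
\varepsilon_i(\tau)=\big((X+\tau w)^{-1}\big)_{ii}-\frac{1}{x_i+\tau w_i},
$$

so that $\varepsilon_i(0)=\varepsilon_i$. Integrating $\partial_\tau\log\det(X+\tau w)=\operatorname{Tr}w(X+\tau w)^{-1}$ from $0$ to $1/c$ gives

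$$
\log\det(cX+w)-\log\det X=\sum_i\log\Big(c+\frac{w_i}{x_i}\Big)+\sum_iw_i\int_0^{1/c}\varepsilon_i(\tau)\,d\tau. \tag{S10}
$$

The first sum equals $-\sum_i\log z_i$.

Let $O=X-x$, which is Hermitian with zero diagonal. Applying the resolvent identity twice around the diagonal matrix $x+\tau w$ gives

$$
\varepsilon_i(\tau)=\frac{\big(O\,(X+\tau w)^{-1}O\big)_{ii}}{(x_i+\tau w_i)^2}.
$$

Since $w\le f$ and $X\ge1$, we have $X+\tau w\le(1+\tau f)X$ and $x_i+\tau w_i\le(1+\tau f)x_i$. Hence $\varepsilon_i(\tau)\ge(1+\tau f)^{-3}\varepsilon_i$. Finally,

$$
\int_0^{1/c}\frac{d\tau}{(1+\tau f)^3}=\frac{2-3f}{2(1-f)^2}=1+\frac{f(1-2f)}{2(1-f)^2}\ge1.
$$

So the last sum in (S10) is at least $\sum_iw_i\varepsilon_i$. Inserting this into (S9) proves (S8). ∎

## V. Proof of Theorem 1

We first bound $\lambda_f$. By (S4), the right-hand side of (S5) is stationary in $\sigma$ at fixed $\kappa$. Hence $\lambda_f'(\kappa)=-1/q$. We also have $\lambda_f(1)=0$ and $\kappa/f\le q\le(\sigma+1)^2\le f^{-2}$. It follows that

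$$
f^2(1-\kappa)\le\lambda_f(\kappa)\le-f\log\kappa.
$$

Since $\frac12\int_0^1(1-\kappa)\,dt=\frac{\mu^2-1}{2\mu}\operatorname{arccoth}\mu=\frac{\beta}{2\sinh\beta}$, integration over $t$ gives

$$
f^2\,\frac{\beta}{2\sinh\beta}\le\Delta_f(\mu)\le f\,s(\mu). \tag{S11}
$$

Let $f<\frac12$. Apply Lemma 1 to $M=\Gamma+tZ$, with the epochs as blocks, $d=2N$, and $H$ from (S6). Lemma 3 and (S5) give

$$
\begin{aligned}
\mathbb E\log\det M_A&\le\sum_i\Big[\log\big((\mu_i^2-t^2)q_i\big)-(1-f)\log\big((\mu_i^2-t^2)\sigma_i^2\big)-2h(f)\Big]\\
&=f\sum_i\log(\mu_i^2-t^2)-\sum_i\lambda_f(\kappa_i).
\end{aligned}
$$

The first term in the last line is $\mathbb E\log\det(M_0)_A$. By (S1), integrating over $t$ proves (4) for $f<\frac12$. Both sides of (4) are continuous in $f$, the right-hand side by dominated convergence. So (4) also holds at $f=\frac12$.

Now suppose each epoch is in Hawking's state. Then $D(E_k)=0$ and $D(E_k\cup E_l)=I(E_k:E_l)$. The function $\mathbb E D(A)$ is a polynomial in $f$, and

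$$
\mathbb E D(A)=f^2\sum_{k<l}I(E_k:E_l)+O(f^3).
$$

Combine (4) with (S11), divide by $f^2$, and let $f\to0$. This proves (5). ∎

## VI. The optimal states: proof of Theorem 2

We take a tensor product over the entries of the list. All quantities in (4) and (5) are then additive over the factors, whether we sample epochs or single modes. It therefore suffices to treat $K$ modes with a common $\mu$, one in each epoch.

### A. Construction and pair correlations

Let $F$ be the unitary discrete Fourier matrix of size $K/2$, and set

$$
U=\begin{pmatrix}0&F\\F^T&0\end{pmatrix},\qquad \hat U=\begin{pmatrix}0&U\\ \bar U&0\end{pmatrix},\qquad \Gamma=\mu+\sqrt{\mu^2-1}\;\hat U.
$$

The matrix $U$ is symmetric and unitary, so $U=VV^T$ for some unitary $V$, and $\hat U^2=1$. Thus $\Gamma$ describes the pure state of Sec. II with $\cosh2R=\mu$. The zero blocks of $U$ give property 1.

Only the $K^2/4$ pairs of an early and a late mode are correlated. For such a pair $|U_{kl}|^2=2/K$, and both symplectic eigenvalues equal $\nu=\sqrt{\mu^2-2(\mu^2-1)/K}$. For $\mu>1$,

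$$
\sum_{k<l}I(k:l)=\frac{K^2}{2}\big[s(\mu)-s(\nu)\big]=K\,\frac{\mu^2-1}{2\mu}\,s'(\mu)+O(1)=\frac{K\beta}{2\sinh\beta}+O(1).
$$

This matches (5). If $K\ge2e^\beta$, then $\mu-\sqrt{2(\mu^2-1)/K}\ge1$. The covariance matrix of the pair then dominates that of the vacuum, so the pair is a mixture of coherent states and is separable.

### B. Random subsets

Fix $0<f\le\frac12$ and $0<t<1$, and put $g=\sqrt{1-\kappa}<1$. Then $M_0^{-1/2}MM_0^{-1/2}=1+g\hat U$. Using $\hat U^2=1$ and (S4),

$$
(1+g\hat U)(1+\sigma+g\hat U)^{-1}=f+\theta\hat U,\qquad \theta=\sigma g/q.
$$

The left-hand side is positive definite, so $\theta<f$.

Let $\Pi$ project onto the coordinates of $A$, and put $\xi=\Pi/f-(1-\Pi)/(1-f)$. The last identity gives

$$
\Pi(1+g\hat U)+\sigma(1-\Pi)=\big[f\Pi+(1-f)(1-\Pi)\big]\,(1+\theta\xi\hat U)\,(1+\sigma+g\hat U).
$$

The left-hand side has determinant $\sigma^{2(K-|A|)}\det(1+g\hat U)_A$, and the last factor has determinant $q^K$. Taking expected logarithms and using (S5),

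$$
\mathbb E\log\det(1+g\hat U)_A=-K\lambda_f(\kappa)+\mathbb E\log\det(1+\theta\xi\hat U). \tag{S12}
$$

We show that the last term is $o(K)$, by the counting argument that makes Fourier matrices asymptotically free from random diagonal ones [22]. Since $\|\theta\xi\hat U\|\le\theta/f<1$, we may expand the logarithm. Its $k$-th term is at most $2K(\theta/f)^k$ in modulus.

For fixed $k$, write $\mathbb E\operatorname{Tr}(\xi\hat U)^k$ as a sum over closed walks of length $k$. The entries of $\xi$ have mean zero and are independent between epochs. A walk therefore contributes only if it visits each of its epochs at least twice. There are $O_k(K^{k/2})$ such walks, and each contributes at most $f^{-k}(2/K)^{k/2}$ in modulus. So the expectation of the $k$-th term is $O_k(1)$. By dominated convergence, the series divided by $K$ tends to zero.

Finally, $\det(1+g\hat U)_A=\det(1-g^2U_AU_A^\dagger)$ lies in $[\kappa^K,1]$, and $\log\kappa$ is integrable in $t$. Dominated convergence in (S1) and (S12) gives $\mathbb E D(A)/K\to\Delta_f(\mu)$. ∎

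## VII. Application to the black hole

### A. Proof of the Corollary

The function $s(\coth\frac\beta2)=\frac{\beta}{e^\beta-1}-\log(1-e^{-\beta})$ is decreasing, and its integral over $(0,\infty)$ is $\pi^2/3$. Let $\Psi(\beta)\ge0$ be continuous and bounded by a multiple of this function. Its Riemann sums converge, so in the Planck limit

$$
\frac1{S_H}\sum_i\Psi(\beta_i)\to\frac{3}{\pi^2}\int_0^\infty\Psi(\beta)\,d\beta.
$$

By (S11), this applies to the right-hand sides of (4) and (5). The integral $\int_0^\infty\frac{\beta\,d\beta}{2\sinh\beta}=\frac{\pi^2}{8}$ gives the constant $3/8$.

For $\Delta_f$, substitute $u=\sqrt{1-t^2}\,\sinh(\beta/2)$ at fixed $t$. Then $\kappa=u^2/(1+u^2)$ and $d\beta/2=du/\sqrt{1+u^2-t^2}$. The integral over $t$ equals $\operatorname{arccot}u$. With $u=\cot\varphi$,

$$
\int_0^\infty\Delta_f\big(\coth\tfrac\beta2\big)\,d\beta=\int_0^{\pi/2}\lambda_f(\cos^2\varphi)\,\frac{\varphi\,d\varphi}{\sin^2\varphi}.
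$$

This proves (6).

At $f=\frac12$ we have $\lambda_{1/2}(\cos^2\varphi)=-2\log\cos(\varphi/2)$. A primitive of $\varphi/\sin^2\varphi$ is $\log\sin\varphi-\varphi\cot\varphi$. Integration by parts produces no boundary terms and turns the integral into

$$
\int_0^{\pi/2}\frac{\varphi\cos\varphi}{1+\cos\varphi}\,d\varphi-\frac12\int_0^1\frac{\log(1-v^2)}{1+v}\,dv
=\Big(\frac{\pi^2}{8}-\frac\pi2+\log2\Big)+\Big(\frac{\pi^2}{24}-\frac{\log^22}{2}\Big).
$$

This gives the value in (7).

For optimality, choose the band widths so that $\eta_k=\eta$ in all slices. Theorem 2 then applies. Let $K\to\infty$ first, and then $\eta\to0$ and $\beta_{\max}\to\infty$. ∎

### B. The island prediction

For a slowly evaporating hole, the island formula takes the leading-order form [16]

$$
S(A)=\min_{\mathcal I}\Big[\sum_{u\in\partial\mathcal I}S_{BH}(u)+S_H(A\triangle\mathcal I)\Big].
$$

Here $\mathcal I$ is a union of time intervals, the sum runs over its endpoints during the evaporation, and $S_{BH}(u)$ is the Bekenstein–Hawking entropy at time $u$.

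Take $K\to\infty$ consecutive epochs of equal thermal entropy, and $f\le\frac12$. The choice $\mathcal I=\emptyset$ gives $\mathbb ES(A)\le fS_H$.

For the converse, ignore the last fraction $\varepsilon$ of the epochs. Every earlier endpoint costs at least a fixed multiple of $S_H$, depending on $\varepsilon$, so a minimizer has boundedly many of them. Between consecutive endpoints, $A\triangle\mathcal I$ coincides with $A$ or with $A^c$. By the law of large numbers, which holds uniformly over intervals, it contains at least a share $f$ of the thermal entropy there, up to $o(S_H)$. Hence $\mathbb ES(A)\ge(f(1-\varepsilon)-o(1))S_H$. Letting $\varepsilon\to0$ gives (8).

## VIII. Non-Gaussian states: proof of Theorem 3

Let $S_G$ and $D_G$ refer to $\rho_G$. This state has the same one-mode marginals as the given one. By Gaussian extremality, $S_G(A)\ge S(A)$ for every $A$.

**Part (a).** Purify each Williamson mode of $\rho_G$ by a two-mode squeezed partner. The set $E_0$ of partners has thermal marginals with $S_H(E_0)=\delta$. Apply Theorem 1 to the enlarged pure Gaussian state, with $E_0$ as one more epoch. Dropping the nonnegative terms $\Delta_f$ of the partners gives

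$$
(1-f)\,\mathbb E S_G(A)+f\,\mathbb E S_G(A\cup E_0)\le f(S_H+\delta)-\sum_{i=1}^N\Delta_f(\mu_i).
$$

Both the enlarged state and the original state are pure, so $S_G(A\cup E_0)=S_G(A^c)\ge S(A^c)=S(A)$. The left-hand side is therefore at least $\mathbb E S(A)$, which proves (a).

**Part (b).** The hypothesis is $\mathbb E D(A)=o(S_H)$. Fix $\gamma>0$. In the Planck limit there is a compact interval $[\mu_-,\mu_+]\subset(1,\infty)$ such that the modes outside it eventually carry thermal entropy at most $\gamma S_H$. Let $J$ be the set of modes inside it. Then $|J|\le S_H/s(\mu_-)$.

Restrict $\rho_G$ to $J$, and put

$$
B=M_0^{-1/2}MM_0^{-1/2}-1,\qquad \phi(v)=v-\log(1+v).
$$

Since $\operatorname{Tr}B=0$, Eq. (S1) gives $D_G(J)=\frac12\int_0^1\operatorname{Tr}\phi(B)\,dt$. Lemma 1, applied to $1+B$ with the scalar $H=(1-f)/f$, gives $\mathbb E\log\det(1+B)_{A\cap J}\le\log\det(1+fB)$. Therefore

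$$
\frac12\int_0^1\operatorname{Tr}\phi(fB)\,dt\le\mathbb E D_G(A\cap J)\le\mathbb E D(A\cap J)\le\mathbb E D(A), \tag{S13}
$$

where the last step is subadditivity.

To compare $\phi(B)$ with $\phi(fB)$, we must control eigenvalues of $B$ near $-1$. Williamson's theorem gives $\Gamma=W\nu W^\dagger$ with $WZW^\dagger=Z$ and $\nu\ge1$ diagonal. Since $(\nu+tZ)^{-1}\le(\nu-tZ)/(1-t^2)$ and $W^{-1}=ZW^\dagger Z$,

$$
M^{-1}\le\frac{Z(\Gamma-tZ)Z}{1-t^2}.
$$

Also $\det M\ge(1-t^2)^{|J|}$. With $\kappa_+=(1-t^2)/(\mu_+^2-t^2)$, these two facts give

$$
\operatorname{Tr}(1+B)^{-1}\le\frac{2|J|}{\kappa_+},\qquad \operatorname{Tr}\phi(B)\le|J|\log\frac1{\kappa_+}. \tag{S14}
$$

For $v>-1$ and $0<\varepsilon<1$ we have

$$
\phi(v)\le\frac{\phi(fv)}{f^2\varepsilon}+\frac{\sqrt\varepsilon}{1+v}. \tag{S15}
$$

Indeed, if $1+v\ge\varepsilon$, the first term suffices, because $\phi(v)=\int_0^1\frac{\tau v^2}{1+\tau v}\,d\tau$ and $\frac{1+\tau fv}{1+\tau v}\le\frac1\varepsilon$. If $1+v<\varepsilon$, the second term suffices, because $\phi(v)\le-\log(1+v)\le(1+v)^{-1/2}$.

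Combining (S13)–(S15),

$$
D_G(J)\le\frac{\mathbb E D(A)}{f^2\varepsilon}+\frac{|J|}{2}\int_0^1\min\Big\{\frac{2\sqrt\varepsilon}{\kappa_+},\ \log\frac1{\kappa_+}\Big\}\,dt.
$$

The integral tends to zero with $\varepsilon$ by dominated convergence. Taking the Planck limit first and then $\varepsilon\to0$ shows that $D_G(J)=o(S_H)$. By the Araki–Lieb inequality,

$$
\delta\ge S_G(J)-S_G(J^c)\ge(1-2\gamma)S_H-o(S_H).
$$

Since $\gamma$ is arbitrary and $\delta\le S_H$, part (b) follows. ∎
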